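\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\mean}{\mathsf{M}}

\begin{document}

\begin{frontmatter}

\title{Sharp Volume Inequalities for Zonotopes Generated by a Matrix Pair with Complex Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we study the volume $V$ of the infinite-time zonotope generated by a real matrix pair $\{A,B\}$, with any number of inputs and arbitrary eigenvalues in the open unit disc. We prove that $V^2\ge\Theta\det G$. Here $G$ is the controllability Gramian, and $\Theta$ is the product of the local maxima of $|\det(zI-A)|$ on the unit circle divided by the product of its local minima. For controllable single-input pairs, equality holds exactly for the positive spectra of Zhao's volume formula, up to delay, sign change and interleaving. For all controllable single-input pairs, the bound gives $V^{1/n}$ within a factor that depends on the spectral radius but not on the dimension $n$. Best possible lower bounds in terms of $\det A$ and of the moduli of the eigenvalues follow. The main tool is a determinant inequality valid for every zonotope. Furthermore, for controllable single-input pairs whose eigenvalues are simple, lie on the unit circle and generate a torsion-free group, we find the least possible normalized growth of the volume. It is attained exactly when the eigenvalues form a geometric progression.
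\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the linear discrete-time system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\R^n,\quad u_k\in\R^r,
\end{equation}
and put $P_N=[B,AB,\dots,A^{N-1}B]$. Inputs of bounded energy steer the origin to the points of an ellipsoid, whose volume is determined by the Gramian $G_N=P_NP_N^T$. Inputs of bounded amplitude steer it to the points of a zonotope, whose volume is much harder to find.

\begin{defi}
The zonotope generated by $Z\in\R^{n\times m}$ is $\{Zc:c\in[0,1]^m\}$, and $V(Z)$ is its $n$-dimensional volume. For the pair $\{A,B\}$ we write $V_N=V(P_N)$. The pair is stable if the spectral radius $\rho$ of $A$ is less than $1$. In that case $V=\lim V_N$ and $G=\lim G_N$.
\end{defi}

The $N$-step reachable region of \eqref{eq:sys} under $\|u_k\|_\infty\le1$ has volume $2^nV_N$. The controllable region is the reachable region of $\{A^{-1},A^{-1}B\}$, so it needs no separate treatment. Throughout, $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$ and $p(z)=\det(zI-A)$. The symbol $Z_S$ denotes the submatrix of $Z$ with columns in $S$, in increasing order.

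The following facts are known.

\begin{theorem}[\cite{Shephard,Zhao,ZhaoJordan,ZhaoGram}]\label{t:known}
For every $Z\in\R^{n\times m}$,
\begin{equation}\label{eq:minors}
V(Z)=\sum_{|S|=n}|\det Z_S| .
\end{equation}
For a stable pair with $r=1$,
\begin{equation}\label{eq:gram}
\det G=(\det P_n)^2\prod_{i,j}(1-\lambda_i\bar\lambda_j)^{-1}.
\end{equation}
If in addition all $\lambda_i\in[0,1)$, then
\begin{equation}\label{eq:zhao}
V=|\det P_n|\prod_i\frac1{1-\lambda_i}\prod_{i<j}\frac1{1-\lambda_i\lambda_j}.
\end{equation}
\end{theorem}

Zhao proved \eqref{eq:zhao} for distinct positive eigenvalues in \cite{Zhao} and left complex eigenvalues for future work. In the language of Schur polynomials, \eqref{eq:gram} is the Cauchy identity and \eqref{eq:zhao} is the Schur--Littlewood identity \cite{Macdonald}. Later formulas cover repeated eigenvalues \cite{ZhaoJordan}, finite horizons \cite{ZhaoFinite}, continuous time \cite{ZhaoCont} and chains of integrators \cite{HH}, all with real spectra. An integral representation of the volume is given in \cite{HKH}, and the limit shape of the reachable regions of undamped oscillators is described in \cite{FO}.

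Formula \eqref{eq:zhao} holds because all the determinants in \eqref{eq:minors} have one sign. A single oscillating mode destroys this property. Two simple lower bounds survive: $V\ge\sqrt{\det G}$ and, for $r=1$, the right side of \eqref{eq:zhao} evaluated at the complex eigenvalues. Both can be too small by an arbitrarily large factor, already for $n=2$ (Example \ref{e:osc}). We therefore consider two problems.

\begin{prob}\label{p:1}
Find an analytic bound for $V$ that holds for every stable pair, reduces to \eqref{eq:zhao} for one input and a positive spectrum, and remains accurate for one input and a complex spectrum.
\end{prob}

\begin{prob}\label{p:2}
Determine how small the volume can be in comparison with the Gramian, and which spectra are the worst.
\end{prob}

The following quantity answers \textbf{Problem \ref{p:1}}.

\begin{defi}\label{d:ripple}
Let $A$ be stable and let $\ell(\theta)=\log|p(e^{i\theta})|$. Let $\zeta_1^+,\dots,\zeta_L^+$ (the peaks) and $\zeta_1^-,\dots,\zeta_L^-$ (the valleys) be the points of strict local maximum and minimum of $|p|$ on the unit circle. The ripple of $p$ is
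\begin{equation}\label{eq:ripple}
\Theta=\Theta(p)=\prod_{l=1}^L\frac{|p(\zeta_l^+)|}{|p(\zeta_l^-)|}
=\exp\Big(\frac12\int_0^{2\pi}|\ell'(\theta)|\,d\theta\Big).
\end{equation}
\end{defi}

Thus $\Theta$ can be read from the Bode magnitude plot of $p$. Our main result is that every stable pair satisfies
\[
V^2\ge\Theta\,\det G .
\]

In section 2, we prove a determinant inequality for general zonotopes. In section 3, we deduce the main result. For one input, we also find all cases of equality and prove a reverse inequality. The same section solves \textbf{Problem \ref{p:2}} for stable pairs with a given value of $|\det A|$. In section 4, a different method solves it for single-input pairs with simple eigenvalues on the unit circle that generate a torsion-free group. Examples are given in section 5.

\section{Volume Inequality for General Zonotopes}

\subsection{a lemma on sums of determinants with Clifford coefficients}

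The sum of the maximal minors of a matrix, without absolute values, is a Pfaffian \cite{deBruijn,Stembridge}. To reduce the cancellation in this sum, we multiply each minor by an element of norm one in a Clifford algebra. The norm of the new sum can still be computed exactly.

Let $\mathrm{Cl}$ be the real algebra with anticommuting generators $e_1,\dots,e_d$ satisfying $e_l^2=1$. The increasing products $e_I$, $I\subset\{1,\dots,d\}$, form a basis. Let $\tau(X)$ be the coefficient of $e_\emptyset=1$ in $X$, and let $X\mapsto X^*$ be the linear map that reverses the order of products. Then $\|X\|^2=\tau(X^*X)$ defines the Euclidean norm in which the $e_I$ are orthonormal. We identify $g\in\R^d$ with $\sum_l g^{(l)}e_l$, so that $gh+hg=2\langle g,h\rangle$. Any product of unit vectors has norm $1$.

\begin{lemma}\label{l:cliff}
Let $Z\in\R^{n\times m}$ and let $g_1,\dots,g_m\in\R^d$ be unit vectors. Let $M$ be the upper triangular matrix with $M_{jj}=1$ and $M_{jk}=2\langle g_j,g_k\rangle$ for $j<k$. For $S=\{s_1<\dots<s_n\}$, put $g_S=g_{s_1}\cdots g_{s_n}$. Then
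\begin{equation}\label{eq:cliff}
\Big\|\sum_{|S|=n}(\det Z_S)\,g_S\Big\|^2=\det(ZMZ^T).
\end{equation}
\end{lemma}

\textbf{Proof}. Let $X$ be the sum on the left.

(1) Adjoin to $\mathrm{Cl}$ Grassmann generators $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$. They have square zero and anticommute with each other and with the $e_l$. Each element of the larger algebra is uniquely $\sum_Ic_Ie_I$ with $c_I$ in the Grassmann algebra, and we extend $\tau$ by $\tau(\sum_Ic_Ie_I)=c_\emptyset$. Put
\[
a_j=\sum_iZ_{ij}\xi_i,\qquad b_j=\sum_iZ_{ij}\eta_i,
\]
\[
\Pi=(1+b_mg_m)\cdots(1+b_1g_1)\,(1+a_1g_1)\cdots(1+a_mg_m).
\]
We have $a_{s_1}\cdots a_{s_n}=(\det Z_S)\,\xi_1\cdots\xi_n$, and similarly for the $b_j$. Hence the coefficient of $\xi_1\eta_1\cdots\xi_n\eta_n$ in $\tau(\Pi)$ is $\varepsilon_n\tau(X^*X)$, where the sign $\varepsilon_n$ depends only on $n$.

(2) If $c,c'$ are linear in the Grassmann generators and $g,g'\in\R^d$, then
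\[
(cg)^2=0,\qquad [cg,c'g']=-2\langle g,g'\rangle\,cc' .
\]
So $1+cg=\exp(cg)$, and all these commutators are central. All exponential series here are finite. The Baker--Campbell--Hausdorff formula gives
\[
\Pi=\exp(\Xi)\exp\Big(\sum_j(a_j+b_j)g_j\Big),
\]
where
\[
\Xi=\sum_{j<k}\langle g_j,g_k\rangle(b_jb_k-a_ja_k)+\sum_{j,k}\langle g_j,g_k\rangle a_jb_k .
\]
The second exponential has the form $\exp(\sum_lc_le_l)=\prod_l(1+c_le_l)$, so its image under $\tau$ is $1$. Therefore $\tau(\Pi)=\exp\Xi$.

(3) Put $\xi_i'=(\xi_i+\eta_i)/\sqrt2$ and $\eta_i'=(\eta_i-\xi_i)/\sqrt2$, so that $\xi_i'\eta_i'=\xi_i\eta_i$. Expanding the products shows that
\[
\Xi=\frac12\sum_{j,k}M_{jk}(a_j+b_j)(b_k-a_k)=\sum_{i,l}(ZMZ^T)_{il}\,\xi_i'\eta_l' .
\]
Thus the coefficient of $\xi_1\eta_1\cdots\xi_n\eta_n$ in $\exp\Xi$ is $\det(ZMZ^T)$. This proves \eqref{eq:cliff} up to the sign $\varepsilon_n$. For $m=n$ and $Z=I$, both sides of \eqref{eq:cliff} equal $1$, so $\varepsilon_n=1$. \qed

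Step (2) is the generating-function form of Wick's theorem. Ordered products of fermionic operators are also used to bound determinants from above in mathematical physics \cite{PS}.

\subsection{the determinant inequality}

\begin{theorem}\label{t:zon}
Let $Z\in\R^{n\times m}$. For every real upper triangular $m\times m$ matrix $M$ with unit diagonal such that $M+M^T$ is positive semidefinite,
\begin{equation}\label{eq:zon}
0\le\det(ZMZ^T)\le V(Z)^2 .
\end{equation}
\end{theorem}

\textbf{Proof}. The matrix $(M+M^T)/2$ is the Gram matrix of some unit vectors $g_1,\dots,g_m$. Apply the triangle inequality in \eqref{eq:cliff}, and use $\|g_S\|=1$ and \eqref{eq:minors}. \qed

Two further facts follow from the same use of the triangle inequality.

(F1) Suppose that equality holds on the right of \eqref{eq:zon}. Then all terms of the sum in \eqref{eq:cliff} are nonnegative multiples of one element. So equality also holds for the first $m'$ columns of $Z$ and the leading $m'\times m'$ block of $M$, for every $m'\le m$.

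(F2) Suppose that $M_{jk}=2$ for all $j<k$. Then all $g_j$ coincide. So equality holds if and only if the nonzero maximal minors of $Z$ have one sign.

The case (F2) is the classical Pfaffian summation. The weaker inequality with $M$ replaced by its symmetric part follows from the Cauchy--Binet formula and Hadamard's inequality, and is closely related to Ball's lower bound for the volume of zonoids \cite{Ball}. \textbf{Theorem \ref{t:zon}} uses the symmetric and the skew part of $M$ together.

\section{Volume Inequalities for Matrix $A$ with Eigenvalues in the Unit Disc}

\subsection{a lemma on positive real functions}

Let $\mathcal C$ be the class of holomorphic functions
\[
C(z)=1+2\sum_{k\ge1}c_kz^k,\qquad |z|<1,
\]
with real coefficients and $\re C>0$. By the Herglotz theorem,
\[
C(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta),\qquad c_k=\int\zeta^k\,d\nu(\zeta),
\]
for a probability measure $\nu$ on the unit circle that is invariant under conjugation. Hence $|c_k|\le1$, and the matrices $(c_{|j-k|})$, with $c_0=1$, are positive semidefinite. For a stable real $A$ we have $\det C(A)=\prod_i|C(\lambda_i)|$.

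\begin{lemma}\label{l:pr}
For a stable real matrix $A$, we have $\max_{C\in\mathcal C}\det C(A)=\Theta$. The maximum is attained by
\begin{equation}\label{eq:cstar}
C_*(z)=\prod_{l=1}^L\frac{1-\zeta_l^+z}{1-\zeta_l^-z}.
\end{equation}
\end{lemma}

\textbf{Proof}. Write $\log C=\sum_{k\ge1}F_kz^k$. The condition $C\in\mathcal C$ means that the $F_k$ are real and $|\im\log C|\le\pi/2$. Equivalently, $\sum_kF_k\sin k\theta$ is the Fourier series of an odd function $v$ with $|v|\le\pi/2$.

Since $\ell'(\theta)=\sum_{k\ge1}\tr(A^k)\sin k\theta$, Parseval's formula gives
\[
\log\det C(A)=\sum_{k\ge1}F_k\tr(A^k)=\frac1\pi\int_0^{2\pi}v\,\ell'\,d\theta\le\frac12\int_0^{2\pi}|\ell'|\,d\theta .
\]
Equality holds for $v=\frac\pi2\sgn\ell'$. This function jumps by $\pi$ at the valleys and by $-\pi$ at the peaks, and both sets are invariant under conjugation. Integration by parts gives $kF_k=\sum_l\big((\zeta_l^-)^k-(\zeta_l^+)^k\big)$, which is \eqref{eq:cstar}. \qed

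In circuit terms, $C_*$ is a reactance function in the sense of Foster \cite{Foster}.

\subsection{the main inequality and its cases of equality}

\begin{theorem}\label{t:main}
Every stable real pair $\{A,B\}$ satisfies
\begin{equation}\label{eq:main}
V^2\ge\Theta\,\det G .
\end{equation}
If $r=1$ and the pair is controllable, equality holds if and only if
\begin{equation}\label{eq:class}
p(z)=z^kq(z^m),
\end{equation}
where $k\ge0$, $m\ge1$, and $q$ is a monic polynomial, possibly constant, whose roots all lie in $(0,1)$ or all lie in $(-1,0)$.
\end{theorem}

\textbf{Proof}. (1) \emph{The inequality.} Let $c_k$ be the coefficients associated with $C_*$. Let $M_N$ be the $N\times N$ upper triangular Toeplitz matrix with first row $(1,2c_1,\dots,2c_{N-1})$. Then $M_N\otimes I_r$ satisfies the hypotheses of \textbf{Theorem \ref{t:zon}}. Since $A$ is stable and $|c_l|\le1$,
\begin{align*}
P_N(M_N\otimes I_r)P_N^T
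&=\sum_{j=0}^{N-1}A^jBB^T(A^T)^j\Big(I+2\sum_{l=1}^{N-1-j}c_l(A^T)^l\Big)\\
&\longrightarrow G\,C_*(A)^T\qquad(N\to\infty).
\end{align*}
\textbf{Theorem \ref{t:zon}} and \textbf{Lemma \ref{l:pr}} now give \eqref{eq:main}.

From here on, $r=1$ and the pair is controllable. By \eqref{eq:cliff} and the triangle inequality, the nonnegative difference $V_N-\det(P_NM_NP_N^T)^{1/2}$ is nondecreasing in $N$, as in (F1). So equality in \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:allN}
V_N^2=\det(P_NM_NP_N^T)\quad\text{for all }N .
\end{equation}

(2) \emph{Reductions.} The rows of $P_\infty=[B,AB,\dots]$ are a basis of the space $\mathcal E_p$ of real sequences that satisfy the linear recurrence with characteristic polynomial $p$. The number $\Phi(p)=V/\sqrt{\det G}$ is the ratio of the $\ell^1$ norm to the $\ell^2$ norm of the family of maximal minors of this basis. It depends only on $\mathcal E_p$, and it is multiplicative under direct sums on disjoint sets of coordinates.

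The space $\mathcal E_{zp}$ is the sum of one free coordinate and a shifted copy of $\mathcal E_p$. The space $\mathcal E_{p(z^m)}$ is the sum of $m$ copies of $\mathcal E_p$, one on each residue class modulo $m$. Changing the sign of all roots changes only the signs of the odd coordinates. Hence
\[
\Phi(zp)=\Phi(p),\qquad\Phi(p(z^m))=\Phi(p)^m,\qquad\Phi((-1)^np(-z))=\Phi(p).
\]
By \eqref{eq:ripple}, $\Theta$ obeys the same three rules. So each of these operations preserves both equality and strict inequality in \eqref{eq:main}. For $p=z^n$ we have $\Phi=\Theta=1$.

(3) \emph{Sufficiency.} By step (2), we may assume that all $\lambda_i\in(0,1)$. Then $\ell$ is increasing on $(0,\pi)$, so $C_*=(1+z)/(1-z)$ and all $c_k=1$. By the bialternant formula, each maximal minor of $P_N$ is $\det P_n$ times a Schur polynomial in $\lambda_1,\dots,\lambda_n$. These polynomials have nonnegative coefficients \cite{Macdonald}. Thus (F2) gives \eqref{eq:allN}.

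(4) \emph{Necessity: there is only one peak.} Assume \eqref{eq:allN}, and write $p=\sum_jp_jz^j$. By step (2), we may assume that $n\ge1$, that $p_0\ne0$, and that the set $J=\{j:p_j\neq0\}$ has greatest common divisor $1$.

For $0\le j\le n$, let $y_j$ be $(-1)^j$ times the minor of $P_{n+1}$ that omits $A^jB$. The vector $y$ spans the kernel of $P_{n+1}$. By the Cayley--Hamilton theorem, it is a nonzero multiple of $(p_0,\dots,p_n)$. Since $\det M_{n+1}=1$, the Cauchy--Binet formula and Cramer's rule give
\[
\det(P_{n+1}M_{n+1}P_{n+1}^T)=y^TM_{n+1}^{-1}y .
\]
The matrix $M_{n+1}^{-1}$ is the triangular Toeplitz matrix of $1/C_*\in\mathcal C$. Let $\nu$ be the Herglotz measure of $1/C_*$. Then \eqref{eq:allN} for $N=n+1$ reads
\[
\Big(\sum_j|p_j|\Big)^2=\int|p(\zeta)|^2\,d\nu(\zeta).
\]

Every peak $\zeta$ is a pole of $1/C_*$, hence an atom of $\nu$. It follows that $|p(\zeta)|=\sum_j|p_j|$, so $\zeta^j=\sgn(p_0p_j)$ for all $j\in J$. Since $\gcd J=1$, these equations determine $\zeta$ uniquely, and $\zeta=\pm1$. So there is one peak and one valley. The valley is real by symmetry. After changing the sign of the roots if necessary, $C_*=(1+z)/(1-z)$. By (F2), all nonzero maximal minors of $P_\infty$ have one sign.

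(5) \emph{Necessity: the roots are positive.} We use the sign variation argument of Gantmacher and Krein \cite{GK}. Suppose that a root $\lambda$ is not positive. The sequence $\re\lambda^k$ belongs to $\mathcal E_p$, so it equals $w^TA^kB$ for some $w\in\R^n$. It takes both signs infinitely often. Choose $k_0<\dots<k_n$ at which its signs strictly alternate.

Let $s\le n$ be the least index for which $A^{k_0}B,\dots,A^{k_s}B$ are linearly dependent. These vectors span a space of dimension $s$. Since $A$ is invertible and the pair is controllable, we can choose $n-s$ columns $A^kB$ with $k>k_s$ that span a complement. Let $D_i$ be the minor formed by these $n-s$ columns and the $A^{k_j}B$ with $j\le s$, $j\ne i$. The $D_i$ are not all zero, and the nonzero ones have one sign. Cramer's rule gives
\[
\sum_{i=0}^s(-1)^iD_i\,A^{k_i}B=0 .
\]
After multiplication by $w^T$, the nonzero terms have one sign, which is impossible. Hence all roots are positive. \qed

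For a positive spectrum, $\Theta=\prod_i(1+\lambda_i)/(1-\lambda_i)$. In view of \eqref{eq:gram}, the equality in \textbf{Theorem \ref{t:main}} is then exactly Zhao's formula \eqref{eq:zhao}.

\subsection{the worst spectra}

\begin{corol}\label{c:det}
Every stable real pair satisfies
\begin{equation}\label{eq:det}
V^2\ge\Big(\frac{1+|\det A|}{1-|\det A|}\Big)^n\det G .
\end{equation}
For a controllable pair with $r=1$, equality holds if and only if $p(z)=z^n-c$ for some $c\in(-1,1)$.
\end{corol}

\textbf{Proof}. Put $d=|\det A|$. Let $\beta(z)=\pm\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$, with the sign chosen so that $\beta(0)=d$. The function
\[
C=\frac{1+d}{1-d}\cdot\frac{1-\beta}{1+\beta}
\]
belongs to $\mathcal C$; its Herglotz measure is a normalized Clark measure \cite{Clark}. It takes the value $(1+d)/(1-d)$ at every eigenvalue. By \textbf{Lemma \ref{l:pr}}, $\Theta\ge((1+d)/(1-d))^n$, and \eqref{eq:det} follows.

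For $r=1$, equality holds if and only if $p$ has the form \eqref{eq:class} and this bound for $\Theta$ is attained. If $d=0$, the bound is attained only when $\ell$ is constant, that is, when $p=z^n$. If $d>0$, then $k=0$ in \eqref{eq:class}. Let $y_i$ be the moduli of the $n/m$ roots of $q$. Then $d=\prod_iy_i$ and $\Theta=\prod_i((1+y_i)/(1-y_i))^m$. We have $y_i>d$ unless $q$ has degree one, and in that case $y_1=d$. \qed

\begin{corol}\label{c:mod}
Every stable real pair satisfies
\begin{equation}\label{eq:mod}
V^2\ge n^{-n}\prod_{i=1}^n\frac{1+|\lambda_i|}{1-|\lambda_i|}\;\det G .
\end{equation}
For $r=1$, this says that
\[
V\ge n^{-n/2}\,|\det P_n|\prod_i\frac1{1-|\lambda_i|}\prod_{i<j}\frac1{|1-\lambda_i\bar\lambda_j|}.
\]
The constant is best possible for every $n$.
\end{corol}

\textbf{Proof}. Put $\zeta_i=\lambda_i/|\lambda_i|$, with $\zeta_i=1$ if $\lambda_i=0$. The function $C(z)=\frac1n\sum_i(\zeta_i+z)/(\zeta_i-z)$ belongs to $\mathcal C$. Every term has positive real part, so
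\[
|C(\lambda_i)|\ge\frac1n\cdot\frac{1+|\lambda_i|}{1-|\lambda_i|}.
\]
This proves \eqref{eq:mod}, and \eqref{eq:gram} gives the second form. For a controllable single-input pair with $p=z^n-t^n$, \textbf{Corollary \ref{c:det}} gives $V^2/\det G=((1+t^n)/(1-t^n))^n$. The ratio of this number to $((1+t)/(1-t))^n$ tends to $n^{-n}$ as $t\uparrow1$. \qed

The main inequality also passes to continuous time.

\begin{corol}\label{c:cont}
Let all eigenvalues of $A$ have negative real part. Let $V_c$ be the volume of $\{\int_0^\infty e^{tA}Bu(t)\,dt:u(t)\in[0,1]^r\}$, and let $G_c=\int_0^\infty e^{tA}BB^Te^{tA^T}dt$. Let $\Theta_c$ be the product of the local maxima of $|p(i\omega)|$, $\omega\in\R$, divided by the product of its local minima. Then
\[
V_c^2\ge2^n\,\Theta_c\det G_c .
\]
\end{corol}

\textbf{Proof}. Consider the sampled pair $\{e^{hA},\int_0^he^{tA}B\,dt\}$ as $h\downarrow0$. Its zonotope has volume at most $V_c$, and its Gramian is $h(G_c+o(1))$. Its characteristic polynomial satisfies $|p_h(e^{ih\omega})|\sim h^n|p(i\omega)|$ and $|p_h(-1)|\to2^n$.

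Bound the variation in \eqref{eq:ripple} from below by using only the point $-1$ and the points $e^{ih\omega}$ for which $\omega$ is a local extremum of $|p(i\omega)|$. On the real line, the minima outnumber the maxima by one. Hence $\Theta(p_h)\ge(1+o(1))\,2^nh^{-n}\Theta_c$. Now apply \eqref{eq:main}. \qed

\subsection{accuracy of the bound for one input}

\begin{theorem}\label{t:upper}
For every stable controllable pair with $r=1$ and spectral radius $\rho$,
\begin{equation}\label{eq:upper}
1\le\frac{V^{1/n}}{(\Theta\det G)^{1/(2n)}}\le2e\sqrt{\log\frac3{1-\rho}} .
\end{equation}
\end{theorem}

\textbf{Proof}. Only the second inequality remains to be proved.

(1) The Takenaka--Malmquist functions
\[
\varphi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\bar\lambda_jz}\prod_{i<j}\frac{z-\lambda_i}{1-\bar\lambda_iz}=\sum_{k\ge0}U_{jk}z^k,\qquad1\le j\le n,
\]
are orthonormal on the unit circle. The rows of $U$ span the complexification of $\mathcal E_p$. Hence $\Phi(p)=\sum_S|\det U_S|$.

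Let $\mathbb E_j$ denote expectation for the probability distribution $|U_{jk}|^2$ on $k\ge0$. Put
\[
Y_k=1+\frac{k+1}n,\qquad\delta=\Big(2\log\frac3{1-\rho}\Big)^{-1}<1,\qquad w_k=Y_k^{1+\delta}.
\]
Comparison with an integral gives $\sum_kw_k^{-1}\le n/\delta$. The Cauchy--Schwarz inequality, the Cauchy--Binet formula and Hadamard's inequality yield
\begin{equation}\label{eq:cs}
\Phi(p)^2\le\frac{(\sum_kw_k^{-1})^n}{n!}\det\big(U\operatorname{diag}(w)\,U^*\big)
\le\Big(\frac e\delta\Big)^n\prod_j\mathbb E_jY^{1+\delta}.
\end{equation}

(2) Put $K_i(z)=(1+\bar\lambda_iz)/(1-\bar\lambda_iz)$. On the unit circle,
\begin{equation}\label{eq:logder}
\frac{(z\varphi_j)'}{\varphi_j}=\frac1{1-\bar\lambda_jz}+\sum_{i<j}\re K_i(z).
\end{equation}
The modulus of the right side is at most $2n/(1-\rho)$. By Parseval's formula, $\mathbb E_j(k+1)^2\le(2n/(1-\rho))^2$. Hence $\mathbb E_jY^2\le(3/(1-\rho))^2$.

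The function $|\varphi_j|^2$ is the Poisson kernel at $\lambda_j$. Integrating \eqref{eq:logder} against it gives
\[
\mathbb E_j(k+1)=\frac1{1-|\lambda_j|^2}+\sum_{i<j}\re K_i(\lambda_j)\le\sum_{i=1}^n\re K_i(\lambda_j).
\]
So $\mathbb E_jY\le2|C(\lambda_j)|$, where $C=\frac12+\frac1{2n}\sum_iK_i\in\mathcal C$.

(3) By H\"older's inequality and $\mathbb E_jY\ge1$,
\[
\mathbb E_jY^{1+\delta}\le(\mathbb E_jY)^{1-\delta}(\mathbb E_jY^2)^\delta\le2e\,|C(\lambda_j)| .
\]
Now \eqref{eq:cs} and \textbf{Lemma \ref{l:pr}} give $\Phi(p)^2\le(2e^2/\delta)^n\,\Theta$, which is \eqref{eq:upper}. \qed

\section{Volume Inequality for Matrix $A$ with Eigenvalues on the Unit Circle}

The worst spectra in section 3 are multiples of sets of roots of unity. Suppose instead that $A$ is obtained by sampling a system of undamped oscillators. For all but countably many sampling periods, the multiplicative group generated by the eigenvalues is torsion-free, that is, it contains no root of unity except $1$. The worst spectra are then different.

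\begin{theorem}\label{t:circle}
Let $\{A,B\}$ be a controllable real pair with $r=1$. Assume that the eigenvalues of $A$ are simple, lie on the unit circle, and generate a torsion-free group. Then the limit below exists and satisfies
\begin{equation}\label{eq:circle}
\kappa:=\lim_{N\to\infty}\frac{V_N}{N^{n/2}\sqrt{\det G_N}}\ \ge\ \Big(\frac2{\sqrt\pi}\Big)^n\frac{\Gamma(1+n/2)}{n!}.
\end{equation}
Equality holds if and only if the eigenvalues, in some order, form a geometric progression.
\end{theorem}

The proof uses Schur's recursion \cite{Schur} with parameters placed only at prescribed frequencies. Fournier \cite{Fournier} used the recursion in this way for lacunary interpolation. Fam \cite{Fam} used Schur parameters to compute the volume of the set of stable polynomials.

\textbf{Proof}. (1) \emph{The limit body.} The group generated by the eigenvalues is isomorphic to some $\mathbb Z^s$, so it embeds in $(\R,+)$. Let $\Sigma=\{\sigma_1,\dots,\sigma_n\}$ be the image of the spectrum. Then $\Sigma=-\Sigma$, and $0\in\Sigma$ exactly when $n$ is odd. The eigenvalues form a geometric progression exactly when $\Sigma$ is an arithmetic progression. Let $\omega_1<\dots<\omega_m$ be the positive elements of $\Sigma$, and put $\omega_0=0$.

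Let $\mean$ denote the mean value over $t\in\R$ of an almost periodic function. The vectors $(\lambda_j^k)_j$, $k\ge0$, and $(e^{i\sigma_jt})_j$, $t\in\R$, have the same limiting distribution, because all monomials have the same averages. Diagonalize $A$ and use \eqref{eq:minors}. Since $N^{-1}\sum_{k<N}\lambda_j^k\bar\lambda_l^k\to\delta_{jl}$, we obtain
\begin{equation}\label{eq:kappa}
\kappa=\frac1{n!}\,\mean_{t_1}\cdots\mean_{t_n}\big|\det(e^{i\sigma_jt_l})\big| .
\end{equation}

For a real continuous almost periodic $u$, put $\hat u(\sigma)=\mean(ue^{-i\sigma t})$. Let $K$ be the closure of the set of vectors $(\hat u(\sigma))_{\sigma\in\Sigma,\,\sigma\ge0}$ with $|u|\le1$. It is a convex subset of $\mathbb C^m$ or $\R\times\mathbb C^m$. The real linear functionals have the form $\mean(hu)$, where $h$ is a real trigonometric polynomial with frequencies in $\Sigma$. The support function of $K$ is $\mean|h|$.

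Thus $K$ is a limit of centered zonotopes. Their generators are multiples of the vectors with coordinates $\cos\omega_jt$ and $-\sin\omega_jt$, together with $1$ when $n$ is odd. Passing from these functions to exponentials multiplies the modulus of a determinant by $2^m$. So \eqref{eq:minors} and \eqref{eq:kappa} give
\begin{equation}\label{eq:volK}
\operatorname{vol}K=2^{n-m}\kappa .
\end{equation}

(2) \emph{A triangular family of inputs.} Let $\alpha_1,\dots,\alpha_m$ lie in the open unit disc. Let $\alpha_0\in(-1,1)$ if $n$ is odd, and $\alpha_0=0$ if $n$ is even. Put $z_j=e^{i(\omega_j-\omega_{j-1})t}$, and define
\begin{equation}\label{eq:schur}
f_m=\alpha_m,\qquad f_j=\frac{\alpha_j+z_{j+1}f_{j+1}}{1+\bar\alpha_jz_{j+1}f_{j+1}},\qquad u=\frac4\pi\re\arctan f_0 .
\end{equation}
Then $|f_0|<1$, so $|u|<1$. As a function of independent variables $z_1,\dots,z_m$, $\arctan f_0$ is holomorphic near the closed unit polydisc. Its power series therefore converges absolutely there. In particular, $\hat u(0)=\frac4\pi\arctan\alpha_0$.

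Fix $j\ge1$ and write $\arctan f_0=H(z_1,\dots,z_j;f_j)$, where $H$ depends only on $\alpha_0,\dots,\alpha_{j-1}$. The difference $H(z;w)-H(z;0)$ vanishes when any one of $z_1,\dots,z_j,w$ vanishes. So it equals $z_1\cdots z_j\,w\,H_1(z;w)$ with $H_1$ holomorphic. By the chain rule,
\[
H_1(0;0)=\varrho_j:=\frac1{1+\alpha_0^2}\prod_{i=0}^{j-1}(1-|\alpha_i|^2).
\]
We have $z_1\cdots z_j=e^{i\omega_jt}$, and every $z_i$ has positive frequency. Hence
\begin{equation}\label{eq:tri}
\hat u(\omega_j)=\frac2\pi\varrho_j\alpha_j+(\text{a smooth function of }\alpha_0,\dots,\alpha_{j-1}).
\end{equation}

(3) \emph{The inequality.} By \eqref{eq:tri}, the parameters are mapped injectively onto an open subset $\Omega$ of $K$. For even $n$, the Jacobian is $\prod_j(2\varrho_j/\pi)^2$. Therefore
\[
\operatorname{vol}\Omega=\Big(\frac2\pi\Big)^{2m}\prod_{i=1}^m\int_{|\alpha|<1}(1-|\alpha|^2)^{2(m-i)}\,d^2\alpha=\frac{(4/\pi)^m}{(2m-1)!!}.
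\]
For odd $n$, use $c=\hat u(0)$ as the first parameter. Since $(1-\alpha_0^2)/(1+\alpha_0^2)=\cos(\pi c/2)$, the volume above is multiplied by
\[
\int_{-1}^1\cos^{2m}(\pi c/2)\,dc=2\,\frac{(2m-1)!!}{(2m)!!}.
\]
By \eqref{eq:volK}, we obtain $\kappa\ge(2/\pi)^m/(2m-1)!!$ for $n=2m$, and $\kappa\ge\pi^{-m}/m!$ for $n=2m+1$. Both bounds equal the right side of \eqref{eq:circle}.

(4) \emph{Progressions give equality.} If $\Sigma$ is an arithmetic progression, the determinant in \eqref{eq:kappa} is a Vandermonde determinant times a factor of modulus one. Equality follows from Dyson's integral \cite{FW},
\[
\frac1{(2\pi)^n}\int_{[0,2\pi]^n}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|\,d\theta=\frac{\Gamma(1+n/2)}{\Gamma(3/2)^n}.
\]

(5) \emph{A boundary point.} Assume now that equality holds. Every symmetric set with at most three elements is an arithmetic progression, so let $n\ge4$. The set $\Omega$ has full measure in the convex body $K$, so $K=\overline\Omega$.

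Fix $\alpha_1=\dots=\alpha_{m-1}=\frac12$, and also $\alpha_0=\frac12$ if $n$ is odd. Let $u_s$ be the input with $\alpha_m=s$, and let $s\uparrow1$. By \eqref{eq:tri}, the nonempty sections of $\Omega$ in the last coordinate are open discs. Their centers and radii depend continuously on the other coordinates, which range over an open set. The corresponding sections of $K=\overline\Omega$ are therefore the closed discs. Hence the coefficient vector of $u_s$ tends to a boundary point of $K$. A supporting functional at that point gives a real trigonometric polynomial $h\ne0$, with frequencies in $\Sigma$, such that
\[
\mean(|h|-hu_s)\to0 .
\]

Let $f$ be the function $f_0$ with $\alpha_m=1$. Then $f_0\to f$ uniformly on $\R$. The input $u_s$ has the sign of $\re f_0$, so $|h|-hu_s\ge\max(0,-h\re f_0)$. It follows that the nonnegative almost periodic function $\max(0,-h\re f)$ has mean zero. It must vanish, and so
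\begin{equation}\label{eq:sign}
h\,\re f\ge0\quad\text{on }\R .
\end{equation}

(6) \emph{Identification of $h$.} We have $f=\tilde Q_0/Q_0$, where $\tilde Q_m=Q_m=1$ and
\[
\tilde Q_j=\alpha_jQ_{j+1}+z_{j+1}\tilde Q_{j+1},\qquad Q_j=Q_{j+1}+\alpha_jz_{j+1}\tilde Q_{j+1}.
\]
By induction, these trigonometric polynomials have nonnegative coefficients, $Q_j$ has constant term $1$, and $\tilde Q_j=e^{i(\omega_m-\omega_j)t}\,\overline{Q_j}$ on $\R$. So $Q_j$ contains all frequencies of $Q_{j+1}$, and it contains $\omega_m-\omega_j$ if $\alpha_j>0$. Thus $Q_0$ contains every frequency in
\[
D=\{\omega_m-\sigma:\sigma\in\Sigma,\ \sigma\ge0\}.
\]
Define the entire function
\[
\psi=e^{-i\omega_mt}(Q_0^2+\tilde Q_0^2)=e^{-i\omega_mt}Q_0^2\,(1+f^2).
\]
On $\R$ it equals $2|Q_0|^2\re f$. No coefficients cancel, so $\psi$ contains every frequency in $D+D-\omega_m$.

For $\im t\ge0$ we have $|f_j|\le1$ and $Q_j=Q_{j+1}(1+\alpha_jz_{j+1}f_{j+1})$. Hence $|Q_0|\ge2^{-m}$ there. Moreover, $|f|<1$ for $\im t>0$ and $|f|=1$ on $\R$, which forces $f'\ne0$ on $\R$. Since $\psi$ is real on $\R$, all its zeros are real and simple. By \eqref{eq:sign}, $h$ vanishes at each of them. So $h/\psi$ is entire.

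For $\im t\ge1$, $|f|$ is bounded away from $1$, so $|\psi|\ge c\,e^{\omega_m\im t}$ with $c>0$. Thus $h/\psi$ is bounded for $|\im t|\ge1$. An entire quotient of two functions of exponential type is of exponential type \cite{Levin}. The Phragm\'en--Lindel\"of principle then bounds $h/\psi$ in the remaining strip. So $h/\psi$ is a nonzero constant, and
\begin{equation}\label{eq:sumset}
D+D-\omega_m\subset\Sigma .
\end{equation}

(7) \emph{Counting.} A finite nonempty set of real numbers satisfies $|D+D|\ge2|D|-1$, with equality only for arithmetic progressions.

If $n=2m+1$, then $|D|=m+1$. By \eqref{eq:sumset}, $D$ is a progression and $\Sigma=D+D-\omega_m$ is a progression too.

If $n=2m$, then $|D|=m$ and $\max D<\omega_m$. The left side of \eqref{eq:sumset} lies in $\Sigma\setminus\{\omega_m\}$, which has $2m-1$ elements. So this set is a progression. By symmetry, $\Sigma\setminus\{-\omega_m\}$ is also a progression. The two share at least two consecutive terms, and hence $\Sigma$ is a progression. \qed

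The assumption on the group cannot be dropped. For $n=2$ and eigenvalues $\pm1$, we have $\kappa=1/2$, while the right side of \eqref{eq:circle} is $2/\pi$.

\section{Examples}

\begin{example}\label{e:osc}
A damped oscillator with $n=2$, $r=1$, $|\det P_2|=1$ and eigenvalues $\rho e^{\pm i\phi}$, where $0<\rho<1$ and $0<\phi<\pi$.
\end{example}

Here
\[
|p(e^{i\theta})|^2=\big(2\rho\cos\theta-(1+\rho^2)\cos\phi\big)^2+(1-\rho^2)^2\sin^2\phi .
\]
If $(1+\rho^2)|\cos\phi|<2\rho$, the peaks are $\pm1$, and there are two valleys with value $(1-\rho^2)\sin\phi$. By \eqref{eq:gram}, \textbf{Theorem \ref{t:main}} becomes
\[
V\ge\frac1{(1-\rho^2)^2\sin\phi},
\]
with equality only for $\phi=\pi/2$.

For $\phi=\pi/3$, the series \eqref{eq:minors} can be summed, and $V=1/((1-\rho)(1-\rho^3))$. Table \ref{tab:1} compares this value with the lower bounds. As $\rho\uparrow1$, the ratio of the new bound to $V$ tends to $\sqrt3/2$, while the other two ratios tend to $0$.

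\begin{table}[ht]
\centering
\caption{Exact volume and lower bounds for $\phi=\pi/3$}
\label{tab:1}
\begin{tabular}{ccccc}
\hline
$\rho$ & $V$ & \textbf{Theorem \ref{t:main}} & right side of \eqref{eq:zhao} & $\sqrt{\det G}$\\
\hline
0.5 & 2.286 & 2.053 & 1.778 & 1.164\\
0.9 & 36.90 & 31.99 & 5.784 & 3.352\\
0.99 & 3367 & 2916 & 50.75 & 29.30\\
\hline
\end{tabular}
\end{table}

\begin{example}
Two undamped oscillators with frequencies $0<\omega_1<\omega_2$, driven by a common input.
\end{example}

For all but countably many sampling periods $h$, the map $\sigma\mapsto e^{ih\sigma}$ is injective on $\mathbb Z\omega_1+\mathbb Z\omega_2$. For these periods, \textbf{Theorem \ref{t:circle}} gives $\kappa\ge4/(3\pi^2)$. Equality holds exactly at the resonance $\omega_2=3\omega_1$.

\section{Conclusions}

In this article, we have shown that the volume formula for positive eigenvalues is a case of equality in an inequality that holds for all stable matrix pairs. For controllable single-input pairs, all other cases of equality come from it by delay, sign change and interleaving, and the inequality determines $V^{1/n}$ within a factor independent of the dimension. We have also found the worst single-input spectra for a given $|\det A|$, and for simple undamped spectra that generate a torsion-free group.

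These results do not give the exact volume for a general complex spectrum, and the cases of equality for several inputs are not classified. A further open question is whether the paper's lower bound \eqref{eq:mod} has a sharp reverse, namely whether $V^2\le\det G\,\prod_i(1+|\lambda_i|)/(1-|\lambda_i|)$ for every stable single-input pair.

\begin{thebibliography}{99}

\bibitem{Ball} K. Ball, Shadows of convex bodies, Trans. Amer. Math. Soc. 327 (1991) 891--901.

\bibitem{deBruijn} N. G. de Bruijn, On some multiple integrals involving determinants, J. Indian Math. Soc. 19 (1955) 133--151.

\bibitem{Clark} D. N. Clark, One dimensional perturbations of restricted shifts, J. Analyse Math. 25 (1972) 169--191.

\bibitem{Fam} A. T. Fam, The volume of the coefficient space stability domain of monic polynomials, in: Proc. IEEE Int. Symp. Circuits and Systems, 1989, pp. 1780--1783.

\bibitem{FO} A. Fedorov, A. Ovseevich, Asymptotic control theory for a system of linear oscillators, arXiv:1308.6090.

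\bibitem{FW} P. J. Forrester, S. O. Warnaar, The importance of the Selberg integral, Bull. Amer. Math. Soc. 45 (2008) 489--534.

\bibitem{Foster} R. M. Foster, A reactance theorem, Bell System Tech. J. 3 (1924) 259--267.

\bibitem{Fournier} J. J. F. Fournier, An interpolation problem for coefficients of $H^\infty$ functions, Proc. Amer. Math. Soc. 42 (1974) 402--408.

\bibitem{GK} F. R. Gantmacher, M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, AMS Chelsea, 2002.

\bibitem{HH} S. Haddad, A. Halder, The curious case of integrator reach sets, part I: basic theory, arXiv:2102.11423.

\bibitem{HKH} S. Haddad, P. Khodary, A. Halder, Exact computation of LTI reach set from integrator reach set with bounded input, arXiv:2309.08222.

\bibitem{Levin} B. Ya. Levin, Lectures on Entire Functions, American Mathematical Society, 1996.

\bibitem{Macdonald} I. G. Macdonald, Symmetric Functions and Hall Polynomials, 2nd ed., Oxford University Press, 1995, Chapter I.

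\bibitem{PS} W. de Siqueira Pedra, M. Salmhofer, Determinant bounds and the Matsubara UV problem of many-fermion systems, Comm. Math. Phys. 282 (2008) 797--818.

\bibitem{Schur} I. Schur, \"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind, J. Reine Angew. Math. 147 (1917) 205--232.

\bibitem{Shephard} G. C. Shephard, Combinatorial properties of associated zonotopes, Canad. J. Math. 26 (1974) 302--321.

\bibitem{Stembridge} J. R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, Adv. Math. 83 (1990) 96--131.

\bibitem{Zhao} M. Zhao, Exact volume of zonotopes generated by a matrix pair, arXiv:2004.05530.

\bibitem{ZhaoJordan} M. Zhao, Analytical factors for describing the control ability of linear discrete-time systems, arXiv:2004.07982.

\bibitem{ZhaoGram} M. Zhao, Analytical expression and deconstruction of the volume of the controllability ellipsoid, arXiv:2004.05528.

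\bibitem{ZhaoCont} M. Zhao, Control ability with time attributy for linear continous-time systems, arXiv:2103.15038.

\bibitem{ZhaoFinite} M. Zhao, Analytical volume analysis for the finite-time controllable region of the linear discrete-time systems, arXiv:2210.08480.

\end{thebibliography}

\end{document}
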